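# Square-Root Dependence on Dimension for Infinite-Horizon Average-Reward Linear MDPs via Chained Holdouts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regret minimization in infinite-horizon average-reward linear Markov decision processes (MDPs) with feature dimension $d$ and $A$ actions. Under the Bellman optimality equation, the best known regret bound is $\widetilde O(\mathrm{sp}(v^*)\sqrt{d^3T})$, and the known lower bound $\Omega(d\sqrt{\mathrm{sp}(v^*)T})$ uses exponentially many actions. We give a polynomial-time algorithm with regret
$$\widetilde O\Big(\sqrt{d\,(1+\mathrm{sp}(v^*))\,T\log A}\Big)$$
plus a term polynomial in $d$, the span and $\log(AT)$. We show that the leading term is optimal, up to powers of $\log T$, for all $2\le A\le 2^d$. The algorithm needs no resets and no mixing or communication assumption. Its running time is independent of the number of states, and it can be run without knowing the span. It obtains confidence intervals with no dimension factor by validating its regression against a chain of holdout sets, all cut from one trajectory.

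## 1 Introduction

In average-reward reinforcement learning, an agent acts along a single trajectory and competes with the best long-run reward rate. For linear MDPs satisfying the Bellman optimality equation, Wei et al. [21] obtained regret $\widetilde O(\mathrm{sp}(v^*)\sqrt{d^3T})$ with an inefficient algorithm. Hong, Chae, Zhang, Lee and Tewari [11] attained this bound in time polynomial in the problem parameters, including the number of states $S$. Hong and Tewari [12] then removed $S$ from the running time.

These results are usually compared with the $\Omega(d\sqrt{\mathrm{sp}(v^*)T})$ bound of Wu et al. [22]. That construction has $2^{d-1}$ actions. The algorithms enumerate the actions, so they are efficient only for much smaller action sets. For linear bandits with few actions, the optimal dependence on dimension is $\sqrt d$ [2, 6, 18]. This suggests the following question.

> *Can average-reward linear MDPs with few actions be learned with regret proportional to $\sqrt{dT}$, from one trajectory and without further assumptions on the dynamics?*

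We show that they can. Up to powers of $\log T$, our leading term improves on [11, 12] by a factor $d\sqrt{\mathrm{sp}(v^*)/\log A}$. It lies below $d\sqrt{\mathrm{sp}(v^*)T}$ by a factor $\sqrt{d/\log A}$. We also remove prior knowledge of the span, which [11] left open.

The cost is an additive polynomial term of high degree, which we have not optimized. The improvement therefore applies once $T$ exceeds a large polynomial in $d$, the span and $\log A$.

Section 2 gives the setting. Section 3 proves a perturbation bound for a single stopped Markov chain. Section 4 presents the algorithm and its analysis.

**Table 1.** Average-reward linear MDPs under the Bellman optimality equation, for $\mathrm{sp}(v^*)\ge1$.

| Algorithm | Regret, up to powers of $\log T$ | Needs span | Time polynomial in |
|---|---|---|---|
| FOPO [21] | $\mathrm{sp}(v^*)\sqrt{d^3T}$ | yes | $T^d,A,d$ |
| $\gamma$-LSCVI-UCB [11] | $\mathrm{sp}(v^*)\sqrt{d^3T}$ | yes | $T,S,A,d$ |
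| $\gamma$-DC-LSCVI-UCB [12] | $\mathrm{sp}(v^*)\sqrt{d^3T}$ | yes | $T,A,d$ |
| **This paper** (leading term) | $\sqrt{d\,\mathrm{sp}(v^*)T\log A}$ | no | $T,A,d$ |
| Lower bound (Theorem 5) | $\sqrt{d\,\mathrm{sp}(v^*)T\min\{d,\log A\}}$ | | |

### 1.1 Related Work

**Tabular average-reward MDPs.** The optimal rate $\sqrt{\mathrm{sp}(v^*)SAT}$ is attained efficiently and without prior knowledge in [5, 23]. Our bound recovers this leading term with $d=SA$. As in [23], we avoid knowing the span by letting the clipping level grow with $T$.

**Episodic linear MDPs.** Regret linear in $d$ is obtained in [1, 10, 25]. From this line of work we take variance-weighted regression, decreasing value estimates, and the splitting of the regression error around the optimal value. Capping weights by uncertainty is from [26]. A bound on the total movement of value iterates in terms of $d$ appears in [24].

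**Confidence intervals under adaptivity.** The $\sqrt d$ bandit bounds of [2, 6, 18] use contexts that do not depend on past noise. For adaptive designs, an extra $\sqrt d$ in the confidence width is unavoidable in general [17]; see [15] for bandits with adaptive action sets. In an MDP the noise is the next state, so later contexts do depend on it. Our validation scheme builds on holdout reuse and description-length arguments [4, 8]. Our covariance sketch is a form of online leverage-score sampling [7, 16].

**Perturbation of Markov chains.** Relative perturbation bounds that do not involve the mixing time are known for finite chains [19, 20]. Lemma 1 is an analogue in which a density bound replaces the number of states.

## 2 Preliminaries

**Notations.** Let $\|x\|_\Lambda=\sqrt{x^\top\Lambda x}$, $\mathrm{sp}(f)=\sup f-\inf f$ and $\mathrm{clip}(x;a,b)=(x\vee a)\wedge b$. Let $Pf(s,a)$ be the mean of $f$ under $P(\cdot|s,a)$. We write $P_tf$ and $\mathbb V_t(f)$ for the mean and variance of $f$ under $P(\cdot|s_t,a_t)$. The symbol $\lesssim$ hides absolute constants.

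### 2.1 Infinite-Horizon Average-Reward MDPs

The state space $\mathcal S$ is a standard Borel space, and the action set $\mathcal A$ has $A\ge2$ elements. All functions are measurable. The reward $r:\mathcal S\times\mathcal A\to[0,1]$ is known and the kernel $P$ is unknown. At step $t\le T$ the learner sees $s_t$, chooses $a_t$, earns $r_t=r(s_t,a_t)$ and moves to $s_{t+1}\sim P(\cdot|s_t,a_t)$.

**Assumption 1 (Bellman optimality equation).** There are $J^*\in\mathbb R$ and a bounded $v^*$ with $J^*+v^*(s)=\max_a\{r(s,a)+Pv^*(s,a)\}$ for all $s$.

Then $J^*\in[0,1]$ is the optimal average reward [21], and the regret is $R_T=\sum_{t\le T}(J^*-r_t)$. We use the shifted bias and the gaps
$$v=v^*-\inf v^*+1,\qquad \mathrm{gap}_t=J^*+v(s_t)-r_t-P_tv\ge0 .$$

### 2.2 Concentration

We use Freedman's inequality [9], combined with a union bound over dyadic ranges of the variance. Let $\xi_1,\dots,\xi_T$ be martingale differences bounded by $R$, and let $\ell=\log(2T/\delta')$. With probability at least $1-\delta'$, for all $n\le T$,
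$$\Big|\sum_{t\le n}\xi_t\Big|\lesssim\sqrt{\ell\sum_{t\le n}\mathrm{Var}(\xi_t\mid\text{past})}+R\ell .\tag{1}$$

## 3 Warmup: A Single Stopped Chain

Our holdout sets consist of pieces of the trajectory. The end state of a piece cannot be hidden, since the next piece starts there. We show that conditioning on the end state barely affects exponential martingales along the piece, however slowly the chain mixes.

Let $P(x,y)\le\bar d$ be a transition density with respect to a probability measure $\nu$, and let $p:\mathcal S\to[p_0,1]$ with $p_0>0$. Start from a fixed $x_0$. At state $x$, stop with probability $p(x)$ and otherwise move according to $P$. Let $x_0,\dots,x_n$ be the path. Set $Y=x_n$ if $n\ge1$ and $Y=\bot$ if $n=0$.

Call $\ell(x,y)$ an *$\varepsilon$-tilt* if $|\ell-1|\le\varepsilon$ and $\widetilde P(x,y)=P(x,y)\ell(x,y)$ is again a transition density.

**Lemma 1.** Let $\lambda=2\bar d\log(1+\bar d/p_0^2)$ and $\varepsilon\le1/(40\lambda)$. There is a function $\Upsilon$ with $\mathbb E\Upsilon(Y)\le e^{43\varepsilon\lambda}$ such that almost surely, for all $\varepsilon$-tilts $\ell$ simultaneously,
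$$\mathbb E\Big[\prod_{i<n}\ell(x_i,x_{i+1})\,\Big|\,Y\Big]\le\Upsilon(Y).$$

*Proof.* Fix $y$ and put $h=\sum_{i\ge0}((1-p)P)^i(1-p)P(\cdot,y)$. Then
$$h=(1-p)\big(P(\cdot,y)+Ph\big),\qquad 0\le h\le\bar d/p_0 .$$
Define $\tilde h$ in the same way from $\widetilde P$. The density of $Y$ at $y$ is $p(y)h(x_0)$, and the conditional expectation in the lemma equals $\tilde h(x_0)/h(x_0)$. We bound $\tilde h$ by a concave function of $h$. Let
$$\varrho(c)=\bar d\int\frac{\nu(dx')}{|h(x')-c|+p_0},\qquad \Psi(z)=z+40\varepsilon\int_0^{\bar d/p_0}(z\wedge c)\,\varrho(c)\,dc .$$
The integral of $\varrho$ over $[0,\bar d/p_0]$ is at most $\lambda$. So $\Psi$ is concave, $\Psi(0)=0$, and its slope lies in $[1,1+40\varepsilon\lambda]\subset[1,2]$.

Fix $x$, let $X=h(x')$ with $x'\sim P(x,\cdot)$, and put $m=\mathbb EX$ and $a=\mathbb E|X-m|$. Note that $a/2=\mathbb E(m-X)_+\le m$. The difference $m\wedge c-\mathbb E(X\wedge c)$ is nonnegative for every $c$. For $c\in[m-a/4,m]$ it equals $\mathbb E(c-X)_+\ge a/4$. For these $c$, the density bound and Jensen's inequality give
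$$\varrho(c)\ge\mathbb E\frac1{|X-c|+p_0}\ge\frac1{5a/4+p_0}.$$
Hence
$$\Psi(m)-\mathbb E\Psi(X)\ge\frac{40\varepsilon a^2}{20a+16p_0}\ge2\varepsilon(a-p_0).$$
Tilting raises the mean of $\Psi(X)$ by $\mathbb E[(\ell-1)(\Psi(X)-\Psi(m))]\le2\varepsilon a$. Therefore $\widetilde P\Psi(h)\le\Psi(Ph)+2\varepsilon p_0$.

We have $z'+\Psi(z)\le\Psi(z'+z)$ and $(1-p)\Psi(z)\le\Psi((1-p)z)$ for $z,z'\ge0$. So $F=\Psi(h)+2\varepsilon$ satisfies
$$(1-p)\big(P(\cdot,y)+\widetilde PF\big)\le\Psi(h)+2\varepsilon p_0+2\varepsilon(1-p_0)=F .$$
Iterating this and using $\widetilde P(\cdot,y)\le(1+\varepsilon)P(\cdot,y)$ gives $\tilde h\le(1+\varepsilon)F$. Take $\Upsilon(\bot)=1$ and
$$\Upsilon(y)=(1+\varepsilon)\big(1+40\varepsilon\lambda+2\varepsilon/h(x_0)\big).$$
Then $\mathbb E\Upsilon(Y)\le(1+\varepsilon)(1+40\varepsilon\lambda+2\varepsilon)\le e^{43\varepsilon\lambda}$, because $\lambda\ge1$. ∎

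## 4 Linear MDP Setting

**Assumption 2 (Linear MDP [14]).** There are a known feature map $\varphi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\varphi\|_2\le1$ and an unknown vector of signed measures $\mu$ with $P(\cdot|s,a)=\langle\varphi(s,a),\mu(\cdot)\rangle$. The vector $w(f)=\int f\,d\mu$ satisfies $\|w(f)\|_2\le\sqrt d\,\|f\|_\infty$.

The assumptions of [11] imply this one. We have $Pf=\langle\varphi,w(f)\rangle$, and taking $f=1$ gives $\|\varphi\|_2\ge1/\sqrt d$. A barycentric spanner [3] supplies the density bound needed for Lemma 1.

**Lemma 2.** There is a probability measure $\nu$ with respect to which every $P(\cdot|s,a)$ has density at most $2d$.

*Proof.* Let $d'\le d$ be the dimension of the span of the features. Choose pairs $z_1,\dots,z_{d'}$ whose features have absolute determinant, within that span, at least half the supremum. By Cramer's rule, each feature is a combination of the $\varphi(z_i)$ with coefficients in $[-2,2]$. Thus $P(\cdot|s,a)\le2\sum_iP(\cdot|z_i)$. Let $\nu$ be the average of the $P(\cdot|z_i)$. ∎

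**Challenges.** A confidence ellipsoid for $w(v)$ has radius of order $\sqrt d$, which already leads to regret of order $d\sqrt T$. We need intervals for individual features instead. These require the noise to be nearly independent of the design, and two things prevent that. First, the learner's policy depends on past noise. Second, the state itself carries past noise forward. A chain of holdouts handles the first problem, and Lemma 1 handles the second.

### 4.1 Algorithm

The inputs are $T$, $\delta\in(0,1)$ and a clipping level $H$. For a large absolute constant $C_0$, set
$$\iota=\log(AT/\delta),\quad G=C_0dH\iota,\quad\rho=\sqrt T\vee G^{34},\quad L=\lceil\log_2T\rceil,\quad N=L+1,$$
$$\alpha=20\sqrt{N\iota},\quad\beta=3N\alpha+3,\quad B=G^3,\quad M=\lceil G^{23}\rceil,\quad\kappa_0=G^{-8},\quad\kappa=G^9/\rho .$$
Theorem 3 is trivial when $T<G^{35}$, so we assume $T\ge G^{35}$. Note that $1/T\le\kappa\le G^{-25}$.

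**Searching for the Gain.** In place of discounting, we test candidate values $J$ of the optimal gain in separate trials.

> **Algorithm 1 (main loop).** Start with $[J_-,J_+]=[0,1]$. Repeat until $T$ steps have been taken in total.
> 1. Let $\Delta=J_+-J_-$. Let $J=J_-+\Delta/2$ if $\Delta>1/T$, and $J=J_-$ otherwise.
> 2. Run Algorithm 2 from the current state.
> 3. If it rejects, set $J_+=J$. If it accepts, set $J_-=J-\Delta/4$.

**Colors and Segments.** A trial starts with no data, and we number its steps $t=1,\dots,\tau$. It is divided into episodes, and $k(t)$ is the episode of step $t$. Each episode has $M$ segments. Each segment receives a random color in $\{0,\dots,L\}$. Color $0$ is used for planning, and the other colors are holdouts.

Let $\mathcal D_k^j$ be the set of steps of color $j$ in episodes before $k$. With $\varphi_t=\varphi(s_t,a_t)$ and weights $\omega_t$ defined below, let
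$$\Sigma_k^j=\frac IT+N\sum_{t\in\mathcal D_k^j}\omega_t\varphi_t\varphi_t^\top,\qquad\hat w_k^j(f)=(\Sigma_k^j)^{-1}N\sum_{t\in\mathcal D_k^j}\omega_t\varphi_tf(s_{t+1}).$$

Uncertainty is measured by a matrix $\Lambda_k$ built only from the end states of segments. Write
$$\|x\|_k=\|x\|_{\Lambda_k^{-1}},\quad n_k=\|\varphi\|_k,\quad\bar n_k=n_k\wedge\kappa_0,\quad b_k=\beta\bar n_k+2H(\bar n_k/\kappa_0)^2 .$$
The values of $n_{k(t)},\bar n_{k(t)},b_{k(t)}$ at $(s_t,a_t)$ are denoted $n_t,\bar n_t,b_t$. A pair is *known* in episode $k$ if $n_k(s,a)\le\kappa_0$.

**Chaining the Holdouts.** Let $\mathcal S_k=\{s_{t+1}:t\in\mathcal D_k^0\}$, and define the test directions
$$X_k=\{\pm\varphi(s,a)/n_k(s,a):s\in\mathcal S_k,\ a\in\mathcal A\}.$$
A correction vector $c_j$ makes color $j$ agree with color $j+1$ in all these directions. After the corrections of episode $k$, the estimate of $Pf$ is
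$$\widehat P_kf=\mathrm{clip}\Big(\big\langle\varphi,\ \hat w_k^0(f)-\Lambda_k^{-1}\textstyle\sum_{j<L}c_j\big\rangle;0,H\Big).$$

> **Algorithm 2 (one trial).** Set $\Lambda_1=I/T$, $V^0\equiv H$ and $c_0=\dots=c_{L-1}=0$. For $k=1,2,\dots$:
> 1. If $\|\Lambda_k\|_2>T^2$, abort and act arbitrarily from then on.
> 2. For each $j<L$: while some $x\in X_k$ satisfies
> $$\big\langle x,\ \hat w_k^j(V^{k-1})-\hat w_k^{j+1}(V^{k-1})-\Lambda_k^{-1}c_j\big\rangle>2\alpha,$$
> take the first such $x$ and update $c_j\leftarrow c_j+\alpha x$.
> 3. Compute $(V^k,Q^k)$ by Algorithm 3. Let $\pi_k$ be greedy for $Q^k$.
> 4. Evaluating all state-action functions at $(s,\pi_k(s))$, define
> $$\sigma_k^2(s)=\mathrm{clip}\big(\langle\varphi,\hat w_k^0((V^k)^2)\rangle-(\widehat P_kV^k)^2+1;\,1,H^2\big),$$
> $$\omega_k(s)=\sigma_k^{-2}\wedge(\kappa\bar n_k/n_k^2),\qquad o_k(s)=M\omega_kn_k^2 .$$
> 5. Run $M$ segments. For each, draw a uniform color and repeat the following at the current state $s$.
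>    - With probability $o_k(s)/(1+o_k(s))$, end the segment without acting, and record $x=\varphi(s,\pi_k(s))/n_k(s,\pi_k(s))$.
>    - Otherwise, **reject** if $Q^k(s,\pi_k(s))<0$. If not, play $\pi_k(s)$ as the next step $t$, with weight $\omega_t=\omega_k(s)$. Then **accept** if $t\Delta\ge8\sum_{t'\le t}b_{t'}+4\rho$.
> 6. Set $\Lambda_{k+1}=\Lambda_k+\frac1M\sum xx^\top$, summing over the $M$ recorded vectors.

**Monotone Planning.** Our analysis needs decreasing value iterates, but least-squares backups are not monotone. Taking a minimum at every iteration would make the function class too large, as observed in [11]. We instead spend a small extra bonus $z_u$ to keep the iterates decreasing, and take a minimum only when it runs out.

> **Algorithm 3 (planning in episode $k$).** Set $V_0=U_0=V^{k-1}$, $z_0=1$ and $\eta_0=H$. For $u=0,1,\dots$:
> 1. Let $Q_u=r-J+\widehat P_kV_u+b_k+z_u\bar n_k$ and $V_{u+1}=\mathrm{clip}(\max_aQ_u(\cdot,a);0,U_u)$.
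> 2. If $\eta_u\le1/T$ or $u=T^2$, return $(V^k,Q^k)=(V_u,Q_u)$.
> 3. Let $\eta_{u+1}=\eta_u/2+\max_{s\in\mathcal S_k}|V_u(s)-V_{u+1}(s)|$, with $\max\emptyset=0$.
> 4. If $z_u\ge B\eta_u$, set $(z_{u+1},U_{u+1})=(z_u-B\eta_u,U_u)$. Otherwise make a *checkpoint*: $(z_{u+1},U_{u+1})=(1,V_{u+1})$.

We call $V_0,V_1,\dots$ the *iterates of episode $k$*.

**Theorem 3.** Suppose Assumptions 1 and 2 hold and $H\ge1+\mathrm{sp}(v^*)$. There are absolute constants $C,C_0$ such that, with probability at least $1-\delta$, Algorithm 1 satisfies
$$R_T\le C(\log T)^{5/2}\sqrt{d\,(1+\mathrm{sp}(v^*))\,T\log(AT/\delta)}+\big(C_0dH\log(AT/\delta)\big)^{35}.$$

The input $H$ appears only in the additive term, so the span need not be known.

**Corollary 4.** Run Algorithm 1 with $H=T^{1/70}/(C_0d\iota)$. If $T\ge(C_0d(1+\mathrm{sp}(v^*))\iota)^{70}$, then with probability at least $1-\delta$,
$$R_T\lesssim(\log T)^{5/2}\sqrt{d(1+\mathrm{sp}(v^*))T\iota}.$$

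Indeed, in this case $H\ge1+\mathrm{sp}(v^*)$ and $G^{35}=\sqrt T$. The next result, proved in Appendix C, shows that the leading term is optimal up to powers of $\log T$.

**Theorem 5.** Let $d\ge3$, $A\ge2$, $H\ge4$ and $T\ge d^2H$. For every algorithm there is an MDP satisfying Assumptions 1 and 2, with $\mathrm{sp}(v^*)\le H$, on which $\mathbb ER_T\gtrsim\sqrt{dHT\min\{d,\log A\}}$.

For short horizons the bound of [12] can be smaller than that of Theorem 3. Given a bound on the span, one can run whichever algorithm has the better guarantee.

### 4.2 Computational Complexity

In Algorithm 2, $\mathrm{tr}(\Lambda_k^{-1}(\Lambda_{k+1}-\Lambda_k))=1$, so the determinant at least doubles in each episode. A trial therefore has at most
$$K=\lfloor3d\log_2T\rfloor+1$$
episodes. On the event of Theorem 3 there are $O(\log T)$ trials. Each makes at most $LG^9$ corrections and $16KHT+K$ planning iterations. Each iterate is a minimum of $O(KHB)$ explicit functions (Lemmas 12 and 13), and is evaluated only at visited states. Since $G^{35}\le T$, the running time is polynomial in $T,A,d$ and independent of $S$.

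### 4.3 Analysis

Constants hidden by $\lesssim$ do not depend on $C_0$. We repeatedly absorb them using
$$N,\alpha\lesssim\iota,\qquad K\lesssim d\iota,\qquad dH\iota=G/C_0 .$$

Fix a trial with $|J-J^*|\le\Delta$ and condition on the history before it. Write $W_t=V^{k(t)}$. The trial has not accepted before its last step, so
$$\tau\Delta\le8\sum_tb_t+5\rho .\tag{2}$$
The next three lemmas hold on one event of probability at least $1-3\delta/T$. They are proved in Appendices A and B.

**Lemma 6 (Planning and bonuses).** The trial does not abort. Every step satisfies $W_t(s_t)\le Q^{k(t)}(s_t,a_t)+1/T$ and $\omega_t\mathbb V_t(W_t)\le1$. Moreover,
$$\sum_t\bar n_t\le\sqrt{2K\sum_t(\mathbb V_t(W_t)+2)}+G^{-8}\rho,\qquad\sum_tb_t\le\beta\sum_t\bar n_t+\rho .$$

**Lemma 7 (Closeness in variance).** We have $\sum_t\mathbb V_t(W_t-v)\le G^7\rho$. Every iterate $V$ of episode $k$ satisfies $\sum_{t:k(t)<k}\mathbb V_t(V-v)\le G^7\rho$.

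**Lemma 8 (Confidence intervals).** There are functions $g_k:\mathcal S\to[0,G^{-3}]$, each determined before the first segment of episode $k$, such that for every iterate $V$ of episode $k$ and every $(s,a)$,
$$\big(|\widehat P_kV-PV|+Pg_k+\bar n_k\big)(s,a)\le b_k(s,a)+g_k(s).$$

Lemma 8 is the main step, since the bonus factor $\beta$ contains no power of $d$. The function $g_k$ accounts for untested states. It enters as $g_k(s)-Pg_k(s,a)$, so it cancels along the trajectory up to a martingale.

**Lemma 9 (Optimism).** On the same event, if $J\le J^*$ then the trial does not reject.

*Proof.* Let $v_k=v-(k-1)G^{-3}$, so that $v_k-g_k\ge v_{k+1}\ge0$. We show by induction that every iterate of episode $k$ is at least $v_k-g_k$. The first iterate is at least $v_k$, by the previous episode or because $H\ge v$. If $V_u\ge v_k-g_k$, Lemma 8 and Assumption 1 give
$$\max_aQ_u(s,a)\ge\max_a\{r-J^*+Pv_k\}(s,a)-g_k(s)=v_k(s)-g_k(s)\ge0 .$$
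The ceiling $U_u$ is one of $V_0,\dots,V_u$, so $V_{u+1}\ge v_k-g_k$. The same display shows $\max_aQ^k\ge0$. ∎

We now prove Theorem 3.

**Bounding One Trial.** Put $F_t=W_t-v-g_{k(t)}$. Lemmas 6 and 8 give
$$J-J^*+\mathrm{gap}_t\le2b_t+1/T+P_tF_t-F_t(s_t).$$
The function $F_t$ is predictable, is bounded by $2H$, and changes at most $K$ times. By Lemma 7,
$$\sum_t\mathbb V_t(F_t)\le2G^7\rho+2G^{-6}T\le4G^{-6}\rho^2 .$$
By (1), except with probability $\delta/T$, we get $\sum_t(P_tF_t-F_t(s_t))\lesssim\sqrt\iota\,G^{-3}\rho+H\iota+HK$. Therefore
$$\tau(J-J^*)+\sum_t\mathrm{gap}_t\le2\sum_tb_t+\rho .\tag{3}$$
With (2), this gives $\sum_t\mathrm{gap}_t\le10\sum_tb_t+6\rho$. Now apply Lemmas 6 and 7 with $\mathbb V_t(W_t)\le2\mathbb V_t(v)+2\mathbb V_t(W_t-v)$. Since $\beta\le G^2$ and $\beta\sqrt{KG^7\rho}\le\rho$,
$$\sum_t\mathrm{gap}_t\lesssim\beta\sqrt{K\sum_t(1+\mathbb V_t(v))}+\rho .\tag{4}$$

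**Bounding the Number of Trials.** If the trial rejects, then $J^*<J$ by Lemma 9. If it accepts, then (3) gives $J^*\ge J-\Delta/4$. So $J^*$ stays in $[J_-,J_+]$, and the next trial again has $|J-J^*|\le\Delta$.

Each finished trial multiplies $\Delta$ by at most $3/4$. Once $\Delta\le1/T$, the trial can neither reject nor accept. There are thus at most $4\log T+2$ trials.

**Combining the Trials.** From here on, $t$ runs over all $T$ steps. The function $f=\sup v-v$ takes values in $[0,\mathrm{sp}(v^*)]$ and satisfies $f(s_t)\le P_tf+1$. By (1), except with probability $\delta/T$,
$$\sum_t\mathbb V_t(v)\le\sum_t\big(P_tf^2-f(s_t)^2\big)+2\,\mathrm{sp}(v^*)T\lesssim\mathrm{sp}(v^*)^2\sqrt{T\iota}+\mathrm{sp}(v^*)T\lesssim\mathrm{sp}(v^*)T .$$
We have $R_T=\sum_t\mathrm{gap}_t+\sum_t(P_tv-v(s_t))$. By (1), the second sum is $\lesssim\sqrt{\mathrm{sp}(v^*)T\iota}+H\iota$, except with probability $\delta/T$. Summing (4) over trials with Cauchy–Schwarz gives
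$$R_T\lesssim\beta\sqrt{K(\log T)(1+\mathrm{sp}(v^*))T}+\rho\log T .$$
Finally, $\beta\lesssim(\log T)^{3/2}\sqrt\iota$, $K\lesssim d\log T$ and $\rho\le\sqrt T+G^{34}$. The total failure probability is at most $(16\log T+10)\delta/T\le\delta$. This proves Theorem 3. ∎

## 5 Conclusion

For horizons beyond a polynomial threshold and $2\le A\le2^d$, the minimax regret of average-reward linear MDPs is $\sqrt{d\,\mathrm{sp}(v^*)T\log A}$ up to powers of $\log T$. It is attained in polynomial time without knowing the span. The main remaining problem is the size of the threshold: our results do not determine the optimal regret with few actions at short horizons.

## Appendix A: Coarse Estimates and Planning

We work in one trial, as in Section 4.3. The event referred to there is the intersection of the events of Lemmas 10, 11 and 15. The following bounds hold always:
$$\omega_k\le1,\qquad\omega_kn_k\le\kappa,\qquad2T^{-3}\le o_k\le1 .\tag{5}$$
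The lower bound on $o_k$ uses $n_k\ge1/(T\sqrt d)$.

### A.1 The Covariance Sketch

**Lemma 10.** With probability at least $1-\delta/T$, the trial does not abort, $\sum_t\omega_tn_t^2\le2K$, and for all $k,j$,
$$\|\Lambda_k^{-1/2}\Sigma_k^j\Lambda_k^{-1/2}-I\|_2\le G^{-9}.$$

*Proof.* For this proof, let the last episode run to its end. Fix an episode $k$, and put $\psi(s)=\Lambda_k^{-1/2}\varphi(s,\pi_k(s))$. For one segment, let $E=\sum_t\omega_t\psi(s_t)\psi(s_t)^\top$, summed over its steps. Let $E'=\psi\psi^\top/(M\|\psi\|_2^2)$, evaluated at its end state.

The odds of stopping are $o_k=M\omega_k\|\psi\|_2^2$. So at each stopping decision, $E$ and $E'$ have the same expected increment. Hence $\mathbb EE=\mathbb EE'$, given the history before the segment.

We have $M\,\mathrm{tr}E'=1$ and $M\,\mathrm{tr}E=\sum_to_k(s_t)$. The running product of the factors $1+o_k(s_t)$, set to zero upon stopping, is a martingale with mean one. Since $1+o\ge2^o$ on $[0,1]$, Ville's inequality gives $\Pr(M\,\mathrm{tr}E\ge z)\le2^{-z}$.

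The color is independent of the segment's path. So the entries of $N\mathbf 1\{\text{color}=j\}E-E'$ are martingale differences across segments, with conditional sub-exponential norm $O(N/M)$. By Bernstein's inequality and a union bound, their sum over any episode has operator norm $\lesssim dN\sqrt{\iota/M}$. In the same way, $\sum\mathrm{tr}E\le2$ in each episode.

Sum over the episodes $i<k$ and use $\Lambda_i\preceq\Lambda_k$. The norm in the lemma is $\lesssim KdN\sqrt{\iota/M}$, hence at most $G^{-9}$. Finally, $\Lambda_k\preceq2\Sigma_k^0\preceq T^2I$, so the trial does not abort. ∎

### A.2 Uniform Concentration

Consider parameters $\|w\|_2\le T$, $z\in[0,1]$ and $T^{-1}I\preceq\Lambda\preceq T^2I$, and put $\bar n=\|\varphi\|_{\Lambda^{-1}}\wedge\kappa_0$. A *basic function* is one of the form
$$\mathrm{clip}\Big(\max_a\big\{r-J+\mathrm{clip}(\langle\varphi,w\rangle;0,H)+(\beta+z)\bar n+2H(\bar n/\kappa_0)^2\big\};0,H\Big).$$
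Let $\mathcal V$ consist of the pointwise minima of $H$ and at most $18KHB$ basic functions that use at most $K$ different matrices. Let $\mathcal F$ consist of
$$V,\quad V^2,\quad V-v,\quad(H\pm(V-v))^2,\quad(V-V'-c)_+\qquad(V,V'\in\mathcal V,\ c\in[0,H]),$$
together with the functions
$$s\mapsto G^{-3}\wedge\max_a\big(|\langle\varphi(s,a),w\rangle|-3N\alpha\|\varphi(s,a)\|_{\Lambda^{-1}}\big)_+ .\tag{6}$$

These functions are bounded by $4H^2$. Parametrizing each matrix by $\Lambda^{-1/2}$, they are $T^{O(1)}$-Lipschitz in $O(KHBd+Kd^2)$ parameters of size $T^{O(1)}$. So $\mathcal F$ has a $T^{-10}$-net in the sup norm with log-cardinality $\lesssim D:=(KHBd+Kd^2)\iota$. The choice $B=G^3$ gives
$$ND\lesssim d^2H\iota^3B+d^3\iota^3\lesssim B^2/C_0^3 .\tag{7}$$

Define the noise vector $Z_k^j(f)=N\sum_{t\in\mathcal D_k^j}\omega_t\varphi_t(f(s_{t+1})-P_tf)$. Then
$$\Sigma_k^j\big(\hat w_k^j(f)-w(f)\big)=Z_k^j(f)-w(f)/T .\tag{8}$$

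**Lemma 11.** On the event of Lemma 10, except with probability $\delta/T$, the following hold for all $k$, $j$ and $f\in\mathcal F$.

(a) $\|\hat w_k^j(f)-w(f)\|_{\Lambda_k}\le B(\|f\|_\infty\vee T^{-1})$.

(b) $\|Z_k^j(f)\|_k\le\kappa B\sqrt{N\sum_{t:k(t)<k}\mathbb V_t(f)}+1/G$. This also holds when $f$ is replaced at step $t$ by $W_t-v$.

(c) $|\sum_{t\in\mathcal I}(P_tf-f(s_t))|\le G^5\sqrt T$ for every interval $\mathcal I$ of steps.

*Proof.* Take $f$ in the net, and $y$ in a $T^{-10}$-net of the Euclidean ball of radius $\sqrt T$. Apply (1) to
$$\xi_t=N\,\mathbf 1\{t\text{ has color }j,\ \|y\|_{\Lambda_{k(t)}}\le2\}\,\omega_t\langle y,\varphi_t\rangle\big(f(s_{t+1})-P_tf\big).$$
By (5), $|\xi_t|\le4N\kappa\|f\|_\infty$. Suppose $\|y\|_{\Lambda_k}\le2$. Then the norm condition in the indicator holds at all steps before episode $k$. The total conditional variance of those steps is at most $N\|y\|^2_{\Sigma_k^j}\|f\|_\infty^2\lesssim N\|f\|_\infty^2$. It is also at most $4N^2\kappa^2\sum\mathbb V_t(f)$.

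A union bound and approximation by the nets give
$$\|Z_k^j(f)\|_k\lesssim\sqrt{ND}\,\min\Big\{\|f\|_\infty,\ \kappa\sqrt{N\textstyle\sum\mathbb V_t(f)}\Big\}+ND\kappa\|f\|_\infty+T^{-2}.$$
With (7), this gives (b). The same argument applies to the predictable sequence $W_t-v$. Part (a) follows from this bound, (8), Lemma 10 and $\|w(f)/T\|_k\le\sqrt{d/T}\|f\|_\infty$.

For (c), apply (1) to $P_tf-f(s_{t+1})$ over the net. The sum in (c) is then $\lesssim H^2\sqrt{TD}$. ∎

From now on we work on the events of Lemmas 10 and 11, except in Lemma 15.

**Lemma 12.** Suppose $V^0,\dots,V^{k-1}\in\mathcal V$. Up to and including episode $k$, each $c_j$ is updated at most $G^9$ times. After those updates, every $V\in\mathcal V$ satisfies
$$\big\|\hat w_k^0(V)-\Lambda_k^{-1}\textstyle\sum_jc_j-w(V)\big\|_{\Lambda_k}\le G^5/2 .\tag{9}$$

*Proof.* Let $y=\hat w_k^j(V^{k-1})-\hat w_k^{j+1}(V^{k-1})$. Lemma 11(a) gives $\|y\|_{\Lambda_k}\le2BH$. Each update decreases $\|y-\Lambda_k^{-1}c_j\|_{\Lambda_k}^2$ by at least $3\alpha^2$. So episode $k$ increases $\|c_j\|_k$ by at most $2\|y\|_{\Lambda_k}$.

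The norms $\|\cdot\|_k$ decrease with $k$, so $\|c_j\|_k\le4kBH$ by induction. Each episode therefore makes at most $(4KBH)^2$ updates to $c_j$, and $K(4KBH)^2\le G^9$. The left side of (9) is at most $BH+4LKBH\le G^5/2$. ∎

### A.3 Monotone Planning

**Lemma 13.** All iterates lie in $\mathcal V$ and satisfy $0\le V_u-V_{u+1}\le\eta_u$. The sum of the $\eta_u$ over the whole trial is at most $16KH$.

*Proof.* We use induction over all iterations of the trial. Let $f_u=V_u-V_{u+1}$ and $\bar f_u=\max_{\mathcal S_k}f_u$. Clearly $0\le f_0\le H=\eta_0$. Suppose the claims hold so far and $\eta_u>1/T$.

At a pair that is not known, both $Q_u$ and $Q_{u+1}$ are at least $H$. At a known pair, Lemma 11(a) applied to $f_u$ gives
$$-B\eta_un_k\le\widehat P_kV_u-\widehat P_kV_{u+1}\le Pf_u+B\eta_un_k .$$
If there is no checkpoint, then $Q_{u+1}\le Q_u$ at known pairs, so $f_{u+1}\ge0$. If there is one, the new ceiling gives $f_{u+1}\ge0$.

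In both cases $z_u-z_{u+1}\le B\eta_u$ and $V_{u+1}=\mathrm{clip}(\max_aQ_u;0,U_{u+1})$. Therefore
$$f_{u+1}\le\sup_{\text{known }(s,a)}Pf_u(s,a)+2B\kappa_0\eta_u ,\tag{10}$$
where an empty supremum is zero.

The function $(f_u-\bar f_u)_+$ vanishes on $\mathcal S_k$, so its color-0 regression is zero. By Lemma 11(a), $Pf_u\le\bar f_u+B\kappa_0\eta_u$ at known pairs. So (10) gives $f_{u+1}\le\bar f_u+\eta_u/2=\eta_{u+1}$.

Lemma 2 and (10) also give $\bar f_{u+1}\le2d\int f_u\,d\nu+\eta_u/4$. Summing the recursion for $\eta_u$ within the episode yields
$$\sum_{u\le u'}\eta_u\le2H+\frac34\sum_{u\le u'}\eta_u+2d\sum_{u<u'}\int f_u\,d\nu .$$
The integrals telescope across the whole trial to at most $H$. So the $\eta_u$ sum to at most $8KH+8dH\le16KH$.

Each checkpoint uses up more than $1/B$ of this sum, so there are at most $16KHB$ checkpoints. An iterate is a minimum of $H$, one basic function per checkpoint, one per earlier episode, and one more. By (9), the vectors in these functions have norm at most $\sqrt dH+\sqrt TG^5\le T$. So the next iterate lies in $\mathcal V$. ∎

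*Proof of Lemma 6.* By Lemma 13, planning returns with $\eta_u\le1/T$ before $u=T^2$. Hence $V^k\le(\max_aQ^k)_++1/T$. The learner acts only when $Q^k(s_t,a_t)\ge0$, which gives the first inequality.

If the pair at step $t$ is known, Lemma 11(a) and (9) bound the error of the variance estimate by $(BH^2+HG^5)\kappa_0\le1$. So
$$\mathbb V_t(W_t)\le\sigma_k^2(s_t)\le\mathbb V_t(W_t)+2 .$$
If it is not known, then $\omega_t\le\kappa/\kappa_0<H^{-2}$. In both cases $\omega_t\mathbb V_t(W_t)\le1$.

Steps with $\omega_t=\sigma_k^{-2}(s_t)$ are known. All other steps have $\omega_tn_t^2=\kappa\bar n_t$. Use $\sum_t\omega_tn_t^2\le2K$ on each of the two groups, with Cauchy–Schwarz on the first:
$$\sum_t\bar n_t\le\sqrt{2K\sum_t(\mathbb V_t(W_t)+2)}+\frac{2K}\kappa,\qquad2H\sum_t\frac{\bar n_t^2}{\kappa_0^2}\le\frac{4KH^3}{\kappa_0^2}+\frac{4KH}{\kappa\kappa_0}\le\rho .$$
Since $2K/\kappa\le G^{-8}\rho$, the lemma follows. ∎

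### A.4 Proof of Lemma 7

Let $e_t=2b_t+G^5\bar n_t+1/T$. Lemma 6 gives $\sum_t\bar n_t\le G\rho$ and $\sum_tb_t\le2G^3\rho$. With (2), this gives $\tau\Delta+\sum_te_t\lesssim G^6\rho$.

The error $|\widehat P_kW_t-PW_t|$ at step $t$ is at most $G^5\bar n_t/2$ if the pair is known, and at most $H\le b_t$ otherwise. So Lemma 6 shows that
$$y_t:=r_t-J+P_tW_t-W_t(s_t)+e_t\ge0 .$$
By definition,
$$y_t+\mathrm{gap}_t=J^*-J+e_t+P_t(W_t-v)-(W_t-v)(s_t).\tag{11}$$
Applying Lemma 11(c) to each episode gives $\sum_t(y_t+\mathrm{gap}_t)\lesssim G^6\rho$.

Now let $f=\pm(V-v)$ with $V\in\mathcal V$. Suppose that $f(s_t)\le P_tf+\chi_t$ on an interval of steps, with $\chi_t\ge0$. For $F=f+H\in[0,2H]$, Lemma 11(c) gives, on that interval,
$$\sum\mathbb V_t(f)=\sum\big(P_tF^2-F(s_t)^2\big)+\sum\big(F(s_t)^2-(P_tF)^2\big)\le G^5\sqrt T+4H\sum\chi_t .\tag{12}$$
By (11), this applies in each episode to $f=W_t-v$ with $\chi_t=\Delta+e_t$. The total is $\lesssim KG^5\sqrt T+HG^6\rho$, hence at most $G^7\rho$. This is the first claim.

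For the second claim, fix $t$ and put $\phi(V)=r_t-J+P_tV-V(s_t)$. We show that $\phi(V)\le y_t+G^5\bar n_t$ for $V=W_t$ and for every iterate of a later episode. For $W_t$ this is immediate. For a later iterate, use
$$V_{u+1}(s_t)\ge U_u(s_t)\wedge Q_u(s_t,a_t),\qquad V_{u+1}\le U_u\wedge V_u .$$

- If the minimum is $U_u(s_t)$, then $\phi(V_{u+1})\le\phi(U_u)$, and induction applies.
- Otherwise $Q_u(s_t,a_t)<H$. The pair is then known in the later episode $k$, and $n_k(s_t,a_t)\le\bar n_t$. So (9) gives $\phi(V_{u+1})\le G^5\bar n_t$.

For an iterate $V$ of episode $k$ and $f=v-V$, every step with $k(t)<k$ therefore satisfies
$$f(s_t)-P_tf=\mathrm{gap}_t+J-J^*+\phi(V)\le\mathrm{gap}_t+\Delta+y_t+G^5\bar n_t .$$
The right side sums to $\lesssim G^6\rho$, and (12) finishes the proof. ∎

## Appendix B: The Chain of Holdouts

### B.1 One Noise Vector for All Iterates

Define $Z_k^j=N\sum_{t\in\mathcal D_k^j}\omega_t\varphi_t(W_t(s_{t+1})-P_tW_t)$.

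**Lemma 14.** For every color $j$ and every iterate $V$ of episode $k$,
$$\|\hat w_k^j(V)-w(V)-\Lambda_k^{-1}Z_k^j\|_{\Lambda_k}\le1 .$$

*Proof.* Write $V-W_t=(V-v)-(W_t-v)$. Lemmas 7 and 11(b), with $\rho\ge G^{34}$, give
$$\|Z_k^j(V)-Z_k^j\|_k\le2\kappa B\sqrt{NG^7\rho}+2/G\le4/G .$$
By (8) and Lemmas 10 and 11(a),
$$\|\Lambda_k(\hat w_k^j(V)-w(V))-Z_k^j(V)\|_k\le G^{-9}BH+H\sqrt{d/T}.$$
The two bounds sum to less than one. ∎

### B.2 Decoupling a Holdout

Let $m_j$ be the number of updates of $c_j$ in the trial, and set $m_L=0$. A *list* is a sequence $(k_i,x_i)_{i\le q}$ with $x_i\in X_{k_i}$ and $1\le q\le G^9$. Given a list, put
$$\theta_k=\sum_{i:k_i>k}\Lambda_{k_i}^{-1}x_i,\qquad\lambda_t=\frac\alpha4\,\omega_t\langle\varphi_t,\theta_{k(t)}\rangle,$$
$$\Phi_j=\sum_{t\text{ of color }j}\Big(\lambda_t\big(W_t(s_{t+1})-P_tW_t\big)-\lambda_t^2\,\mathbb V_t(W_t)\Big).$$
The coefficient $\lambda_t$ depends on the future, so the usual supermartingale bound does not apply to $\Phi_j$.

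**Lemma 15.** With probability at least $1-\delta/T$, for all $1\le j\le L$ and all lists,
$$\Phi_j\le5\iota\,(m_{j-1}+m_j+q).$$

*Proof.* Fix $j$.

**Scripts.** Name a pair $(k,x)$ by the episode $k$, the rank of the underlying transition among those of color 0, the action, and the sign. There are at most $2KTA\le e^{2\iota}$ names. A *script* consists of two sequences of names, one for $c_{j-1}$ and one for $c_j$. The second is empty when $j=L$.

For a fixed script, the *scripted run* is Algorithm 2 with two changes.

- The vectors $c_{j-1}$ and $c_j$ receive exactly the updates in the script, each in its named episode, and their while-loops are omitted.
- Acceptance, rejection and the limit on the number of steps are removed. The run stops only at the abort condition, after at most $K$ episodes.

A name that refers to nothing in this run is read as $x=0$, and it contributes zero to every sum. Drive the real trial and all scripted runs with the same random seeds. Then, until it ends, the real trial coincides with the scripted run of its own script.

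**An exponential moment.** Fix a script and a sequence of $q$ names for the list. We show that $\mathbb Ee^{\Phi_j}\le e^{q\iota}$ in the scripted run.

That run never uses $\hat w_k^j$. A segment of color $j$ therefore affects the rest of the run only through its end state. So we may generate the run by sampling only the variable $Y$ of Section 3 for these segments, and fill in their paths afterwards.

Let $\mathcal G$ contain everything sampled before the paths are filled in. Given $\mathcal G$, the paths are independent, and each has the law of a stopped chain conditioned on its own $Y$. All of $\Lambda_k,X_k,V^k,\pi_k,\omega_k$ and $\theta_k$ are $\mathcal G$-measurable.

For a segment in episode $k$, put
$$f(s,s')=\frac\alpha4\,\omega_k(s)\langle\varphi(s,\pi_k(s)),\theta_k\rangle\big(V^k(s')-PV^k(s,\pi_k(s))\big).$$
Since $\|\theta_k\|_{\Lambda_k}\le q$, (5) gives $|f|\le\varepsilon/4$ with $\varepsilon=\alpha\kappa qH$. The function $f$ has conditional mean zero. So $\ell=e^f/Pe^f$ is an $\varepsilon$-tilt, and $e^{f-Pf^2}\le\ell$.

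By Lemma 2 and (5), we may take $\bar d=2d$ and $p_0=T^{-3}$ in Lemma 1. Then $\lambda\lesssim d\iota$, and $40\varepsilon\lambda\le1$ because $\kappa q\le G^{-16}$. Lemma 1 holds for all tilts at once, so it covers our $\mathcal G$-measurable tilt. Hence
$$\mathbb E[e^{\Phi_j}\mid\mathcal G]\le\prod_{\text{segments of color }j}\Upsilon(Y).$$
Each function $\Upsilon$ depends only on $\varepsilon$ and on the segment's start state, policy and stopping probabilities. These are fixed when the segment starts. There are at most $KM$ segments, so successive conditioning gives
$$\log\mathbb Ee^{\Phi_j}\le43\varepsilon\lambda KM\lesssim q\iota\cdot d^2H\iota^2G^{-2}.$$
Thus $\log\mathbb Ee^{\Phi_j}\le q\iota$ when $C_0$ is large.

**Union bound.** There are at most $(m+1)e^{2\iota m}$ scripts of total length $m$, and at most $e^{2\iota q}$ sequences of $q$ names. By Markov's inequality, the probability that $\Phi_j>5\iota(m+q)$ for some color, script and list is at most
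$$L\sum_{m\ge0}\sum_{q\ge1}(m+1)e^{-2\iota(m+q)}\le\delta/T .$$
The real trial's script has length $m_{j-1}+m_j$. For any list from the real trial, $\Phi_j$ involves only episodes that the trial completed. So it takes the same value in that scripted run. ∎

### B.3 Proof of Lemma 8

For a list, let $\Gamma=\sum_{i,i'}x_i^\top\Lambda_{k_i\vee k_{i'}}^{-1}x_{i'}$. By Lemma 10 and $q\le G^9$,
$$N\sum_{t\text{ of color }j}\omega_t\langle\varphi_t,\theta_{k(t)}\rangle^2\le\sum_{i,i'}x_i^\top\Lambda_{k_i}^{-1}\Sigma^j_{k_i\wedge k_{i'}}\Lambda_{k_{i'}}^{-1}x_{i'}\le\Gamma+q^2G^{-9}\le\Gamma+q .$$
Multiply the bound of Lemma 15 by $4N/\alpha$. Using $\omega_t\mathbb V_t(W_t)\le1$ and $\alpha^2=400N\iota$, we get, for $j\ge1$,
$$\sum_i\langle x_i,\Lambda_{k_i}^{-1}Z_{k_i}^j\rangle\le\frac\alpha4(\Gamma+q)+\frac\alpha{20}(m_{j-1}+m_j+q).\tag{13}$$

**The Last Holdout Is Never Used for a Correction.** Fix $1\le j<L$ with $q=m_j\ge1$. The updates of $c_j$, in order, form a list by Lemma 12. Just before update $i$ we have $c_j=\alpha\sum_{i'<i}x_{i'}$. The update condition and Lemma 14 give
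$$\langle x_i,\Lambda_{k_i}^{-1}(Z^j_{k_i}-Z^{j+1}_{k_i})\rangle\ge2\alpha-2+\alpha\sum_{i'<i}x_i^\top\Lambda_{k_i}^{-1}x_{i'} .$$
Sum over $i$. Apply (13) to this list for color $j$, and to the list with all signs reversed for color $j+1$:
$$(2\alpha-2)q+\frac\alpha2(\Gamma-q)\le\frac\alpha2(\Gamma+q)+\frac\alpha{20}(m_{j-1}+m_{j+1}+4q).$$
The terms in $\Gamma$ cancel. Since $\alpha\ge20$,
$$14\,m_j\le m_{j-1}+m_{j+1},$$
and this also holds when $m_j=0$. Starting from $m_L=0$, downward induction gives $m_{j-1}\ge13m_j$. As $m_0\le G^9<13^{L-1}$, we conclude that $m_{L-1}=0$.

**Tested Directions.** Now (13) with $j=L$ and $q=1$ gives $\langle x,\Lambda_k^{-1}Z_k^L\rangle\le\alpha$ for all $x\in X_k$. Let
$$\zeta_k=\Lambda_k^{-1}\Big(Z_k^0-\sum_{j<L}c_j\Big)=\Lambda_k^{-1}Z_k^L+\sum_{j<L}\Lambda_k^{-1}(Z_k^j-Z_k^{j+1}-c_j),$$
with the $c_j$ taken after the updates of episode $k$. Every while-loop has ended, and $X_k$ is symmetric. So Lemma 14 gives
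$$|\langle x,\zeta_k\rangle|\le\alpha+L(2\alpha+2)\le3N\alpha\qquad(x\in X_k).\tag{14}$$
Lemma 14 and (9) also give $\|\zeta_k\|_{\Lambda_k}\le G^5$.

**All States.** Let $g_k$ be the function (6) with $w=\zeta_k$ and $\Lambda=\Lambda_k$. By (14), it vanishes on $\mathcal S_k$, so $\hat w_k^0(g_k)=0$. Lemma 11(a) then gives $Pg_k\le BG^{-3}n_k=n_k$.

At a known pair, $|\langle\varphi,\zeta_k\rangle|\le G^5\kappa_0=G^{-3}$, and hence $|\langle\varphi,\zeta_k\rangle|\le3N\alpha n_k+g_k(s)$. By Lemma 14,
$$|\widehat P_kV-PV|+Pg_k+\bar n_k\le(3N\alpha+3)n_k+g_k(s)\le b_k+g_k(s).$$
At any other pair, the left side is at most $H+G^{-3}+\kappa_0\le2H\le b_k$. ∎

## Appendix C: Proof of Theorem 5

We combine the two-state construction of [13, 22] with the standard device of splitting the coordinates among several contexts. Let
$$m=\lfloor\log_2A\rfloor\wedge\lfloor(d-1)/2\rfloor,\qquad q=\Big\lfloor\frac{d-1}{2m}\Big\rfloor,\qquad\varepsilon=\frac m{15}\sqrt{\frac q{HT}}\le\frac1{2H}.$$

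**The Instances.** There are $q$ context states with reward $0$ and one goal state with reward $1$. The actions are $a\in\{\pm1\}^m$, and any further actions are copies of these. An instance is indexed by $\theta\in\{\pm1\}^{q\times m}$.

- From context $i$, the chain moves to the goal with probability $1/H+\varepsilon\langle a,\theta_i\rangle/m$, and otherwise to a uniform context.
- From the goal, it moves to a uniform context with probability $1/H$, and otherwise stays.

The initial state is a uniform context.

Take $\varphi(i,a)=\frac1m\sum_le_{i,l,a_l}$, and use one more basis vector for the goal. This needs $2qm+1\le d$ coordinates. The measure $\mu_{i,l,\pm}$ gives the goal mass $1/H\pm\varepsilon\theta_{il}$ and spreads the rest uniformly over the contexts. Every coordinate of $\mu$ in use is a probability measure, so Assumption 2 holds.

Assumption 1 holds with $v^*=0$ on the contexts and $v^*(\text{goal})=1/(2/H+\varepsilon)\in[2H/5,H/2]$. In context $i$, each coordinate with $a_l\ne\theta_{il}$ adds $2\varepsilon v^*(\text{goal})/m$ to the gap. Since $v^*\ge0=v^*(s_1)$, we have $\mathbb ER_T\ge\mathbb E\sum_t\mathrm{gap}_t$.

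**Indistinguishability.** Let $p_t$ be the probability of being in a context at time $t$. Then $p_{t+1}\ge p_t(1-\frac3{2H})+(1-p_t)/H$, so $p_t\ge2/5$ for all $t$.

Let $\theta$ and $\theta'$ differ only at $(i,l)$. Context $i$ is visited at most $T/q$ times in expectation. So the Kullback–Leibler divergence between the two trajectory laws is at most
$$\frac Tq\cdot\frac{(2\varepsilon/m)^2}{(1/(2H))(5/8)}\le\frac{13}{225}.$$
By Pinsker's inequality, their total variation distance is at most $1/5$. Given the earlier history and the event that $s_t$ is a context, $s_t$ is uniform under both laws. Therefore
$$\Pr\nolimits_\theta(s_t=i,\ a_{t,l}\ne\theta_{il})+\Pr\nolimits_{\theta'}(s_t=i,\ a_{t,l}\ne\theta'_{il})\ge\frac{2/5-1/5}q .$$

Sum over $t,i,l$ and average over $\theta$. The average expected regret is at least
$$\varepsilon\,v^*(\text{goal})\,T/5\gtrsim m\sqrt{qHT}\gtrsim\sqrt{dHT\min\{d,\log A\}},$$
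so some instance attains this bound. ∎
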